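# How much can be gained by decreasing the penalty parameter in Augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin and Martínez proposed to decrease the penalty parameter of an Augmented Lagrangian method when numerical errors prevent termination. We determine the worst-case limits of this idea in the following model. The problem is convex, its constraint Jacobian has norm at most 1, and it has a Lagrange multiplier of norm at most $D$. Subproblems are solved exactly, but the constraint values in the first-order multiplier update carry errors of Euclidean norm at most $\delta$. Let $\delta<\varepsilon\le\min\{D,1/4\}$, and allow $\nu$ decreases of the penalty parameter. If $\varepsilon^2/\delta^2$ stays away from the integers, the number of outer iterations that the best penalty sequence needs to reach an $\varepsilon$-KKT point is, up to factors depending on $s$,
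$$\max\Big\{1,\ \frac{\delta}{\varepsilon}\Big(\frac D\varepsilon\Big)^{1/s}\Big\},\qquad s=\min\Big\{\nu+1,\Big\lfloor\frac{\varepsilon^2}{\delta^2}\Big\rfloor\Big\}.$$
Thus each additional decrease improves the exponent, until a limit is reached that no penalty rule can pass. The lower bounds hold on nondegenerate linear programs, for all penalty sequences simultaneously. Nonconvex examples show that, if subproblems are solved to local optimality, no choice of penalties and multipliers guarantees accuracy $\delta^\alpha$ with $\alpha>1/3$.

**Key words:** Augmented Lagrangian methods, nonmonotone penalty parameters, numerical errors, lower complexity bounds.

**AMS Subject Classification:** 90C25, 90C30, 90C60, 65K05.

## 1 Introduction

We deal with problems of the form
$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0,\ x\in\Omega, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable and $\Omega$ is a compact box. An outer iteration of a method such as Algencan [2] minimizes over $\Omega$ the function
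$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\Big(\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\Big),$$
and then replaces $(\lambda,\mu)$ by $(\lambda+\rho h(x),(\mu+\rho g(x))_+)$.

An error $\delta$ in the constraint values becomes an error $\rho\delta$ in the multipliers. Hence a large penalty parameter may produce an almost feasible point at which the optimality test fails. Motivated by failures associated with large penalties, Birgin and Martínez [3] allowed the penalty parameter to decrease. They proved termination results and reported computational gains. Their theorems do not say whether decreases are necessary, how many are useful, or what accuracy they make possible.

We answer these questions for convex problems, with exact subproblem solutions and errors of norm at most $\delta$ in the constraint values used by the update. We assume that the constraint Jacobian has norm at most 1 and that some multiplier has norm at most $D$. Throughout, $\varepsilon$ is the stopping tolerance and
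$$0<\delta<\varepsilon\le\min\{D,1/4\},\qquad \kappa=\frac\varepsilon\delta,\qquad B_s=\frac1\kappa\Big(\frac D\varepsilon\Big)^{1/s}.$$
Our main result, Theorem 3.4, says that the optimal worst-case number of outer iterations with $\nu$ decreases has order $\max\{1,B_s\}$, where $s=\min\{\nu+1,\lfloor\kappa^2\rfloor\}$. The constants depend on $s$ and on the distance from $\kappa^2$ to the integers, which is assumed positive.

Decreases can therefore be indispensable. For $D=1$, $\delta=10^{-16}$ and $\varepsilon=10^{-12}$, every monotone rule needs more than $10^7$ outer iterations on a problem with one variable. The four parameters $10^{13},10^{10},10^7,10^4$ succeed on every problem in the class. On the other hand, for fixed $\kappa$, every rule needs a positive power of $D/\varepsilon$ iterations. The optimal exponent is a staircase function of $\kappa$, with jumps at $\sqrt2,\sqrt3,2,\dots$

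The analysis rests on Rockafellar's identification of the method of multipliers with a dual proximal point method [10], whose classical convergence theory requires summable errors. Zaslavski [12] and Le, Mordukhovich and Théra [9] obtained approximate convergence of proximal methods under bounded errors. The closest work on Augmented Lagrangians is that of Zhang and Zavlanos [13], who analyze round-off errors with a fixed penalty parameter. Dolgopolik [5] treats nonmonotone penalties and nonvanishing tolerances asymptotically. Complexity bounds without arithmetic errors are given in [4, 11], and the tight residual bound for the exact proximal method is proved in [7]. We know of no earlier lower bound for arbitrary penalty sequences under such errors, nor of a complexity result in terms of the number of decreases.

Some of our devices have precedents. Stages with geometrically decreasing proximal parameters resemble recursive regularization [1], and random stopping indices are used in [6]. Errors that accumulate in orthogonal coordinates also underlie the last-iterate lower bounds for subgradient methods in [8].

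Section 2 defines the algorithms and proves the upper bounds. Section 3 contains the lower bounds and the main theorem. Section 4 gives conclusions.

**Notation.** Vector norms are Euclidean and matrix norms are spectral. $P_S$ is the projection onto $S$, and $v_+$ is the positive part of $v$. We set $c=(h,g)$, $y=(\lambda,\mu)$ and $Y=\mathbb R^m\times\mathbb R^p_+$. The columns of $\nabla c$ are the constraint gradients. The class $\mathcal C_D$ consists of the problems (1), of any dimensions, in which $f$ and the $g_i$ are convex, $h$ is affine, $\|\nabla c\|\le1$ on $\Omega$, and there is a KKT pair $(x^*,y^*)$ with $\|y^*\|\le D$.

## 2 Algorithms

The first algorithm leaves the penalty parameters free. The second is a particular case of it that attains the optimal bounds.

**Algorithm 2.1**

Let $\bar Y=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$ contain the origin, infinite bounds being allowed. Set $\bar y^1=0$ and $k\leftarrow1$.

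**Step 1.** Choose $\rho_k>0$ and compute a minimizer $x^k$ of $L_{\rho_k}(\cdot,\bar y^k)$ on $\Omega$.

**Step 2.** For an error $e^k$ with $\|e^k\|\le\delta$, set
$$y^{k+1}=P_Y\big(\bar y^k+\rho_k(c(x^k)+e^k)\big). \tag{2}$$

**Step 3.** Set $\bar y^{k+1}=P_{\bar Y}(y^{k+1})$, increase $k$ by one, and return to Step 1.

Iteration $k$ is *successful* if
$$\|P_\Omega(x^k-\nabla f(x^k)-\nabla c(x^k)y^{k+1})-x^k\|\le\varepsilon, \tag{3}$$
$$\|(h(x^k),g(x^k)_+)\|\le\varepsilon, \tag{4}$$
$$\min\{-g_i(x^k),\mu_i^{k+1}\}\le2\varepsilon,\quad i=1,\dots,p. \tag{5}$$
This is our meaning of an $\varepsilon$-KKT point. Condition (5) plays no role in the lower bounds.

A *decrease* is an index $k$ with $\rho_{k+1}<\rho_k$. An *error model* for a given problem specifies $e^k$, and the choice of $x^k$ if it is not unique, as a function of $\rho_1,\dots,\rho_k$. For $\nu\in\{0,1,\dots,\infty\}$ and $\bar Y=Y$, let $N^*_\nu$ be the least $N$ with the following property: for every problem in $\mathcal C_D$ and every error model, some penalty sequence with at most $\nu$ decreases succeeds within $N$ iterations. This definition allows the sequence to be tailored to the problem and to the errors. The rules below use no such knowledge.

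**Remark.** The errors may also come from the box-constraint solver. Suppose that it returns $\tilde x^k\in\Omega$ with $\|\tilde x^k-x^k\|\le\delta$, and that the update is computed exactly at $\tilde x^k$. Then (2) holds with $e^k=c(\tilde x^k)-c(x^k)$. For linear programs, the left-hand sides of (3) and (4) are 1-Lipschitz in $x^k$, because $I-P_\Omega$ is nonexpansive and $\|\nabla c\|\le 1$. Evaluating them at $\tilde x^k$ therefore changes them by at most $\delta$.

To analyze the algorithm, define
$$\hat y^k=P_Y(\bar y^k+\rho_kc(x^k)),\qquad v^k=(\bar y^k-\hat y^k)/\rho_k.$$
By (2),
$$\|y^{k+1}-\hat y^k\|\le\rho_k\delta. \tag{6}$$
Let $\varphi(y)=\max_{x\in\Omega}\{-f(x)-y^Tc(x)\}$ for $y\in Y$, and $\varphi(y)=+\infty$ otherwise. The second part of the next lemma is the classical relation of [10].

**Lemma 2.1.** *If $\|\nabla c\|\le1$ on $\Omega$, $\rho_k\le\kappa$ and $\|v^k\|\le\varepsilon$, then iteration $k$ is successful. For problems in $\mathcal C_D$, one has $v^k\in\partial\varphi(\hat y^k)$ for all $k$, and $0\in\partial\varphi(y^*)$.*

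*Proof.* The gradient of the subproblem at $x^k$ is $\nabla f(x^k)+\nabla c(x^k)\hat y^k$. So the left-hand side of (3) vanishes if $y^{k+1}$ is replaced by $\hat y^k$, and (3) follows from (6).

The components of $v^k$ are $-h_i(x^k)$ and $\min\{-g_i(x^k),\bar\mu_i^k/\rho_k\}$, which gives (4). If $\mu^{k+1}_i=0$, then (5) holds for this $i$. Otherwise $-g_i(x^k)<\bar\mu_i^k/\rho_k+\delta$, so $-g_i(x^k)\le\|v^k\|+\delta\le2\varepsilon$.

In the convex case, $x^k$ minimizes $f+(\hat y^k)^Tc$ on $\Omega$. Hence $\varphi(y)\ge\varphi(\hat y^k)-c(x^k)^T(y-\hat y^k)$ on $Y$. Since $v^k+c(x^k)$ is normal to $Y$ at $\hat y^k$, we get $v^k\in\partial\varphi(\hat y^k)$. The same argument applies to $(x^*,y^*)$, since $c(x^*)$ is normal to $Y$ at $y^*$. □

We now show that a long stage with constant penalty absorbs the error inherited from the previous stage. On average, it adds little more than $\delta^2$ to the squared residual. The coefficient 1 of $\delta^2$ determines where the staircase jumps.

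**Lemma 2.2.** *Consider a problem in $\mathcal C_D$ with $\bar Y=Y$, and consecutive iterations, renumbered $1,2,\dots$, with the same penalty parameter $\rho$. Let $\hat y^0$, $a$ and $\Delta$ satisfy $a\in\partial\varphi(\hat y^0)$ and $\|\bar y^1-\hat y^0\|\le\rho\Delta$. Then*
$$\|v^1\|^2\le\|a\|^2+\Delta^2. \tag{7}$$
*Moreover, for all positive integers $M\ge\Delta/\varepsilon$ and $M'$,*
$$\frac1{MM'}\sum_{i=1}^M\sum_{j=1}^{M'}\|v^{i+j}\|^2\le\|a\|^2+\delta^2+\frac M{M'}\big(6\varepsilon^2+3\|a\|^2\big). \tag{8}$$

*Proof.* Put $\psi(y)=\varphi(y)-\varphi(\hat y^0)-a^T(y-\hat y^0)$ and $\psi_k=\psi(\hat y^k)$. Then $\psi\ge0$, $\psi_0=0$ and $v^k-a\in\partial\psi(\hat y^k)$.

Let $z^k=(\hat y^{k-1}-\bar y^k)/\rho$. We have $\|z^1\|\le\Delta$ and, by (6), $\|z^k\|\le\delta$ for $k\ge2$. Since $\hat y^{k-1}-\hat y^k=\rho(v^k+z^k)$, the subgradient inequality gives
$$\frac2\rho(\psi_{k-1}-\psi_k)\ge2(v^k-a)^T(v^k+z^k)=\|v^k\|^2-\|a\|^2-\|z^k\|^2+\|v^k+z^k-a\|^2.$$
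For $k=1$ this yields (7). Summing over $k=i+1,\dots,i+M'$ and averaging over $i$, we find that the left-hand side of (8) is at most
$$\|a\|^2+\delta^2+\frac{2}{\rho MM'}\sum_{i=1}^M\psi_i. \tag{9}$$

To bound the last sum, note that $\psi_k\le(v^k-a)^T(\hat y^k-\hat y^0)$. Therefore
$$\|\hat y^k-\hat y^0\|^2+2\rho\psi_k\le\|\hat y^k-\hat y^0+\rho(v^k-a)\|^2=\|\bar y^k-\hat y^0-\rho a\|^2.$$
Define $\sigma=\|a\|+\delta$ and $S_k=(\|\hat y^k-\hat y^0\|^2+2\rho\sum_{i=1}^k\psi_i)^{1/2}$. Then $S_1\le\rho(\Delta+\sigma)$ and, for $k\ge2$,
$$S_k^2\le(\|\hat y^{k-1}-\hat y^0\|+\rho\sigma)^2+2\rho\sum_{i=1}^{k-1}\psi_i\le(S_{k-1}+\rho\sigma)^2.$$
Thus $S_M\le\rho(\Delta+M\sigma)\le\rho M(2\varepsilon+\|a\|)$, and
$$\frac2\rho\sum_{i=1}^M\psi_i\le M^2(2\varepsilon+\|a\|)^2\le M^2(6\varepsilon^2+3\|a\|^2).$$
Substitution in (9) proves (8). □

The next algorithm decreases the penalty parameter geometrically, in $s$ stages. We give three rules for the length of a stage.

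**Algorithm 2.2**

Let $s\ge1$ be an integer, $q=(D/\varepsilon)^{1/s}$, $M=\lceil B_s\rceil$ and $\eta=1-s/\kappa^2$. Initialize Algorithm 2.1 with $\bar Y=Y$, select one of the rules A, B, C, and set $j\leftarrow1$.

**Step 1.** Perform iterations of Algorithm 2.1 with $\rho_k=\kappa q^{s-j}$, according to the selected rule.

- **Rule A.** Perform one iteration.
- **Rule B.** Iterate until $\|y^{k+1}-\bar y^k\|/\rho_k\le j\varepsilon/s-\delta$.
- **Rule C** (for $\eta>0$). Perform $I+I'$ iterations, where $I$ and $I'$ are new independent random variables, uniform on $\{1,\dots,M\}$ and $\{1,\dots,\lceil18sM/\eta\rceil\}$, respectively.

**Step 2.** If $j=s$, stop. Otherwise increase $j$ by one and return to Step 1.

**Theorem 2.1.** *For every problem in $\mathcal C_D$ and every error model, Algorithm 2.2 makes at most $s-1$ decreases, and the following statements hold.*

1. *With Rule A, the last iteration is successful if $\sqrt s\,B_s\le1$. This condition holds if $\varepsilon\ge\sqrt s\,(D\delta^s)^{1/(s+1)}$.*
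2. *With Rule B and $\kappa\ge6s$, there are at most $37s^3\lceil B_s\rceil$ iterations, and the last one is successful.*
3. *With Rule C and $\kappa^2>s$, there are at most $20s^2\lceil B_s\rceil/\eta$ iterations, and the last one is successful with probability at least $\eta/2$.*

*Proof.* Let $a_j$ be the vector $v^k$ of the last iteration of stage $j$, and let $a_0=0$. Lemma 2.2 applies to stage $j$ with $a=a_{j-1}$ and $\Delta=q\delta=\varepsilon B_s\le M\varepsilon$. Indeed, for $j=1$ take $\hat y^0=y^*$ and use $D=\kappa q^{s-1}\cdot q\delta$. For $j>1$, take the last $\hat y^k$ of the previous stage and use (6). The last stage has $\rho_k=\kappa$. So, by Lemma 2.1, it suffices to obtain $\|a_s\|\le\varepsilon$.

With Rule A, (7) gives $\|a_s\|^2\le s\varepsilon^2B_s^2$. The condition $\sqrt s\,B_s\le1$ is equivalent to $\varepsilon^{s+1}\ge s^{s/2}D\delta^s$. This proves the first statement.

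With Rule B, suppose that $\|a_{j-1}\|\le(j-1)\varepsilon/s$, and take $M'=36s^2M$. If stage $j$ were continued for $M+M'$ iterations, then by (8) one of them would satisfy
$$\|v^k\|\le\|a_{j-1}\|+\delta+\frac\varepsilon{2s}\le\frac{j\varepsilon}s-2\delta.$$
By (6), the quantity tested in Rule B differs from $\|v^k\|$ by at most $\delta$. So the stage ends within $37s^2M$ iterations, and $\|a_j\|\le j\varepsilon/s$. The second statement follows by induction.

With Rule C, let $M'=\lceil18sM/\eta\rceil$ and $A_j=\mathbb E\|a_j\|^2$. Given the lengths of the earlier stages, the error model determines the iterates of stage $j$, continued indefinitely. They do not depend on the variables $I,I'$ of that stage. Hence, if $A_{j-1}\le\varepsilon^2$, (8) gives
$$A_j\le A_{j-1}+\delta^2+\frac{\eta\varepsilon^2}{2s}.$$
Since $s\delta^2=(1-\eta)\varepsilon^2$, induction yields $A_j\le(j/s)(1-\eta/2)\varepsilon^2$. Markov's inequality gives the probability bound. Finally, $s(M+M')\le20s^2M/\eta$. □

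Sufficiently wide safeguards do not affect this theorem. Lemma 2.1 and the monotonicity of $\partial\varphi$ imply $\|\hat y^k-y^*\|\le\|\bar y^k-y^*\|$, and Algorithm 2.2 has $\rho_k\delta\le D$. So the multipliers of the first $N$ iterations have norm at most $(N+2)D$.

## 3 Lower bounds

The convex examples have the form
$$\text{Minimize }\ w\sum_jx_j\ \text{ subject to }\ x-b=0,\ x\in[0,1]^n, \tag{10}$$
where $w=D/\sqrt n$ and $0<b_j<1$. The solution is interior, the Jacobian is the identity, and the unique multiplier has norm $D$.

The mechanism is simple. A positive error in a multiplier can send the corresponding variable to zero. The variable stays there until later updates have removed the error, and iteration $k$ removes at most $\rho_kb_j$. The relevant quantities for a run of $N$ iterations are therefore the tail sums
$$T_i=\rho_i+\dots+\rho_N.$$
We write $r_j^k=w+\bar\lambda_j^k$, so that $r_j^1=w$.

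**Lemma 3.1.** *Apply Algorithm 2.1 to (10), with any $\bar Y$, any penalty parameters, and errors $e^k\ge0$. Then $r^k\ge0$ for all $k$. If $x_j^N>0$, then*
$$\min\Big\{w,\ r_j^i+\sum_{k=i}^{N-1}\rho_ke_j^k\Big\}<b_jT_i,\qquad i=1,\dots,N. \tag{11}$$
*Suppose that some coordinate has $b_j=3\varepsilon$ and $e^k_j=\theta\delta$ for all $k$, where $0<\theta\le1$. If iteration $N$ is successful, then, with $G=\kappa/\theta$ and $R=w/(3\varepsilon)$,*
$$\rho_N\le G,\qquad T_1>R,\qquad \rho_i\le3G\,T_{i+1}\ \text{ whenever } i<N \text{ and } T_{i+1}\le R. \tag{12}$$

*Proof.* The subproblem is separable, and we omit the index $j$. If $r^k\ge0$, then
$$x^k=(b-r^k/\rho_k)_+,\qquad w+\lambda^{k+1}=(r^k-\rho_kb)_++\rho_ke^k.$$
Since $\bar\lambda^{k+1}\ge\min\{0,\lambda^{k+1}\}$, we obtain
$$r^{k+1}\ge\min\{w,\ (r^k-\rho_kb)_++\rho_ke^k\}\ge0. \tag{13}$$
In particular, $r^{k+1}\ge\min\{w,r^k+\rho_ke^k\}-\rho_kb$. By induction, $r^N$ is at least the left-hand side of (11) minus $b(T_i-\rho_N)$. Since $x^N>0$ means $r^N<\rho_Nb$, (11) follows.

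Now consider the distinguished coordinate. By (4), $x^N\ge2\varepsilon$, and so $w+\lambda^{N+1}=\rho_N\theta\delta$. The corresponding component in (3) has absolute value $\min\{x^N,\rho_N\theta\delta\}$. This forces $\rho_N\le G$.

Inequality (11) with $i=1$ gives $T_1>R$. Finally, if $T_{i+1}\le R$, then (13) and (11) give
$$\min\{w,\rho_i\theta\delta\}\le\min\{w,r^{i+1}\}<3\varepsilon T_{i+1}\le w.$$
Hence $\rho_i\theta\delta<3\varepsilon T_{i+1}$. □

### 3.1 The number of decreases

By (12), the tail sums must start large and end small, and they cannot fall abruptly. The next lemma turns this into a bound on the length of the run.

**Lemma 3.2.** *Suppose that (12) holds with $G\ge1$, and that $\rho_1,\dots,\rho_N$ splits into at most $s$ consecutive nondecreasing blocks, each of length at most $\ell$. Then $4R<(4G\ell)^s$.*

*Proof.* Let $U_j$ be the sum of the entries of the last $j$ blocks. Then $U_1\le G\ell$. If $U_j\le R$, there is a preceding block, because $T_1>R$. Its last entry, and hence each of its entries, is at most $3GU_j$. Thus $U_{j+1}\le4G\ell\,U_j$. For the first $j$ with $U_j>R$, we obtain $R<U_j\le(4G\ell)^j/4\le(4G\ell)^s/4$. □

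One variable and a constant error now suffice to show that every decrease counts.

**Theorem 3.1.** *Consider (10) with $n=1$, $b=3\varepsilon$ and $e^k=\delta$ for all $k$. For any $\bar Y$ and any penalty sequence, success at iteration $N$ implies*
$$\varepsilon>\tfrac14(D\delta^N)^{1/(N+1)}.$$
*If the sequence has at most $\nu<\infty$ decreases, it also implies $N>B_{\nu+1}/4$.*

*Proof.* Lemma 3.1 gives (12) with $G=\kappa$ and $R=D/(3\varepsilon)$. By Lemma 3.2, $D/\varepsilon<(4\kappa\ell)^s$ for every admissible pair $(s,\ell)$. The pair $(N,1)$ gives the first claim, and the pair $(\nu+1,N)$ gives the second. □

Together with Rule A, this identifies the best accuracy with a fixed number $N$ of iterations. For fixed $D$ and $\delta\to0$, it has order $\delta^{N/(N+1)}$. For monotone sequences, the bound $N>B_1/4$ reads $\varepsilon>\frac12\sqrt{D\delta/N}$.

The bound in terms of $\nu$ persists when the errors are independent and unbiased.

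**Theorem 3.2.** *In (10), let $b_j=\beta:=8\varepsilon/\sqrt n$ for all $j$, and replace the box by $[0,2\beta]^n$. Let $\bar Y=Y$, and let the $e^k_j$ be independent and uniform on $\{\pm\delta/\sqrt n\}$. Suppose that $\rho_k$ is a function of $e^1,\dots,e^{k-1}$ and that there are at most $\nu<\infty$ decreases. Then, with probability at least $1-B_{\nu+1}\exp(-n/8)$, no iteration $N\le B_{\nu+1}/27$ is successful.*

*Proof.* Here
$$h_j(x^k)=-P_{[-\beta,\beta]}(r_j^k/\rho_k),\qquad r^{k+1}=r^k+\rho_kh(x^k)+\rho_ke^k.$$
Let $J_k=\{j:|r_j^{k+1}|\ge\rho_k\delta/\sqrt n\}$. Given the past, the indices belong to $J_k$ independently, each with probability at least $1/2$. By Hoeffding's inequality, $|J_k|<n/4$ has probability at most $\exp(-n/8)$. So, with the stated probability, $|J_k|\ge n/4$ for all $k\le B_{\nu+1}/27$. Assume this, and suppose that some iteration $N\le B_{\nu+1}/27$ is successful.

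Iteration $k$ changes $r_j$ by at most $9\varepsilon\rho_k/\sqrt n$. Thus $|r_j^i|\ge9\varepsilon T_i/\sqrt n$ implies $|r_j^N|\ge\rho_N\beta$, and hence $|h_j(x^N)|=\beta$. By (4), this cannot happen for $n/4$ indices. Applying this observation to $r^1$, and to $r^{i+1}$ on $J_i$, we get
$$D<9\varepsilon T_1,\qquad\rho_i\delta<9\varepsilon T_{i+1}\quad(i<N).$$

Again by (4), at most $n/16$ indices have $|h_j(x^N)|>\beta/2$. So at least $3n/16$ indices of $J_N$ give components in (3) of absolute value at least $\min\{4\varepsilon,\rho_N\delta\}/\sqrt n$. Since $3/16>1/9$, this forces $\rho_N\le3\kappa$.

We have proved (12) with $G=3\kappa$ and $R=D/(9\varepsilon)$. Lemma 3.2 yields $D/\varepsilon<\frac94(12\kappa N)^{\nu+1}\le(27\kappa N)^{\nu+1}$, a contradiction. □

### 3.2 A limit for all penalty rules

We now allow any number of decreases. We divide the penalty values into $s+1$ ranges, and let the error act on a different coordinate in each range. A short successful run must pass through all the ranges. It then has no time to remove the errors that they leave behind.

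**Theorem 3.3.** *Let $s\ge1$ be an integer with $\kappa^2<s+1$, and put $\theta=\frac13(1-\kappa/\sqrt{s+1})$. There are a problem (10) with $n=s+2$ and an error model, in which $e^k$ depends only on $\rho_k$, with the following property. For any $\bar Y$ and any penalty sequence, success at iteration $N$ implies*
$$N>\frac{\theta^5}{168}\,B_s.$$

*Proof.* Number the coordinates $0,\dots,s+1$, and set
$$b_0=\dots=b_s=(1-2\theta)\delta,\qquad b_{s+1}=3\varepsilon.$$
Define
$$G=\frac\kappa\theta,\qquad R=\frac w{3\varepsilon},\qquad t_0=\frac{4G^2}\theta,\qquad Q=\Big(\frac R{t_0}\Big)^{1/s}.$$
Since $12\kappa^2\sqrt{s+2}<12(s+1)\sqrt{s+2}\le42^s$, we have
$$\frac{\theta Q}{4G}=\frac{\theta^2}{4\kappa}\Big(\frac D\varepsilon\cdot\frac{\theta^3}{12\kappa^2\sqrt{s+2}}\Big)^{1/s}\ge\frac{\theta^5}{168}B_s.$$
It is therefore enough to exclude success for $N\le\theta Q/(4G)$. If this number is less than 1, zero errors will do. So we may assume that $Q\ge4G/\theta>1$.

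Put $t_{-1}=0$ and $t_j=t_0Q^j$ for $j=1,\dots,s$. Then $G\le t_0<\dots<t_s=R$. Define $e^k_{s+1}=\theta\delta$ and, for $j=0,\dots,s$,
$$e_j^k=\begin{cases}(1-\theta)\delta&\text{if } t_{j-1}<\rho_k\le t_j,\\0&\text{otherwise.}\end{cases}$$
The ranges are disjoint, so $\|e^k\|\le\theta\delta+(1-\theta)\delta=\delta$.

Suppose that iteration $N\le\theta Q/(4G)$ is successful. Then (12) holds, by Lemma 3.1 applied to the last coordinate. Fix $j\in\{0,\dots,s\}$. We show that $x_j^N=0$.

Let $i$ be the least index with $T_i\le t_j$. It exists because $T_N\le G$, and $i>1$ because $T_1>R$. By (12),
$$t_j<T_{i-1}=\rho_{i-1}+T_i\le4G\,T_i. \tag{14}$$

Let $U$ be the sum of $\rho_N$ and of those $\rho_k$, $i\le k<N$, that satisfy $\rho_k\le t_{j-1}$. If $j=0$, then $U=\rho_N\le G=\theta t_0/(4G)$. If $j\ge1$, then also $\rho_N\le t_{j-1}$, and
$$U\le Nt_{j-1}=\frac{Nt_j}Q\le\frac{\theta t_j}{4G}.$$
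In both cases, (14) gives $U<\theta T_i$.

Every other term of $T_i$ has index $k<N$ and lies in $(t_{j-1},t_j]$. Consequently,
$$\sum_{k=i}^{N-1}\rho_ke_j^k=(1-\theta)\delta\,(T_i-U)\ge(1-\theta)^2\delta\,T_i\ge b_jT_i.$$
Also $r_j^i\ge0$ and $w=3\varepsilon R\ge b_jT_i$. So (11) fails, which proves that $x_j^N=0$.

This holds for $s+1$ coordinates. Therefore
$$\|h(x^N)\|\ge\sqrt{s+1}\,(1-2\theta)\delta>\sqrt{s+1}\,(1-3\theta)\delta=\varepsilon,$$
contradicting (4). □

**Remark.** In Theorems 3.1 and 3.3, $\tilde x^k=x^k+e^k$ belongs to $\Omega$ and $h(\tilde x^k)=h(x^k)+e^k$. So the errors can be attributed entirely to a solver that misses the minimizer by at most $\delta$. By the remark in Section 2, both theorems apply to Algorithm 2.3 of [3] with that solver, zero initial multipliers, no scaling, Euclidean norms and stopping tolerance $\varepsilon-\delta$. They continue to apply after any change in its penalty rule.

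Combining the upper and lower bounds gives the main result.

**Theorem 3.4.** *Let $0<\delta<\varepsilon\le\min\{D,1/4\}$ and $s=\min\{\nu+1,\lfloor\kappa^2\rfloor\}$. Suppose that $\kappa^2$ is at distance at least $\omega>0$ from the integers. Then*
$$C_1\max\{1,B_s\}\le N^*_\nu\le C_2\max\{1,B_s\},$$
*where $C_1,C_2>0$ depend only on $s$ and $\omega$. If $\kappa^2\ge\nu+2$, the assumption involving $\omega$ is unnecessary and the constants depend only on $\nu$.*

*Proof.* Rule C succeeds with positive probability. Hence, for each problem and error model, one of its realizations succeeds, and $N^*_\nu\le20s^2\lceil B_s\rceil/\eta$. Since $\kappa^2\ge s+\omega$, we have $\eta\ge\omega/(s+1)$. If $\kappa^2\ge\nu+2$, then $s=\nu+1$ and $\eta\ge1/(\nu+2)$.

Clearly $N^*_\nu\ge1$. If $s=\nu+1$, Theorem 3.1 gives $N^*_\nu>B_s/4$. Otherwise $\kappa^2\le s+1-\omega$, and Theorem 3.3 applies with $\theta\ge\omega/(6(s+1))$. □

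In particular, for fixed $\kappa\in(1,\sqrt2)$, decreases do not improve the order of the worst case at all. The explicit constants also identify the accuracy attainable with polylogarithmically many iterations.

**Corollary 3.1.** *Consider a sequence of triples $(\delta,\varepsilon,D)$ with $0<\delta<\varepsilon\le\min\{D,1/4\}$ and $\Lambda=\ln(D/\varepsilon)\to\infty$. Then $N^*_\infty\le\Lambda^{O(1)}$ if and only if there is $C>0$ such that, eventually,*
$$\varepsilon\ge C\,\delta\sqrt{\Lambda/\ln\Lambda}.$$

*Proof.* If the inequality holds, use Rule C with $s=\lfloor C^2\Lambda/(2\ln\Lambda)\rfloor$. Then $\eta\ge1/2$ and $B_s\le\exp(\Lambda/s)=\Lambda^{O(1)}$.

For the converse, only the terms with $\kappa^2\le\Lambda$ need attention. Apply Theorem 3.3 with $s=\lceil2\kappa^2\rceil\le3\kappa^2$, for which $\theta\ge(1-1/\sqrt2)/3$. It shows that $N^*_\infty$ is at least a constant times $\Lambda^{-1/2}\exp(\Lambda/(3\kappa^2))$. Hence $\Lambda/\kappa^2=O(\ln\Lambda)$. □

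### 3.3 Nonconvex problems

Without convexity, accuracy of order $\delta^{1/3}$ is attained by one globally solved penalty subproblem. Suppose that (1) is feasible, $\|\nabla c\|\le1$ on $\Omega$, and $\max_\Omega f-\min_\Omega f\le F$. Take $\rho_1=\kappa$. Comparison with a feasible point gives
$$\|v^1\|^2=\|(h(x^1),g(x^1)_+)\|^2\le2F/\kappa.$$
By Lemma 2.1, the first iteration is successful if $\varepsilon^3\ge2F\delta$.

The exponent $1/3$ cannot be improved. For an integer $d\ge2$, write $z=x_1+\mathrm ix_2$ and consider
$$\text{Minimize }-\tfrac12|z|^2\ \text{ subject to }\ \operatorname{Re}\frac{z^d}d=0,\ \operatorname{Im}\frac{z^d}d=0,\ x_3=0,\ x\in[-\tfrac12,\tfrac12]^3. \tag{15}$$
Here $\|\nabla c\|\le1$, and the origin is a KKT point with multiplier zero.

**Theorem 3.5.** *Apply Algorithm 2.1 to (15) with $e^k=(0,0,\delta)$ and $\varepsilon<2^{-d}/d$. Allow arbitrary $\rho_k>0$ and arbitrary $\bar y^k\in\mathbb R^3$, and let $x^k$ be any local minimizer of the subproblem. If some iteration is successful, then $\varepsilon^{3-2/d}\ge\delta/d^2$.*

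*Proof.* At a successful iteration, (4) gives $|z|^d\le d\varepsilon<2^{-d}$ and $|x_3^k|\le\varepsilon<1/8$. So $x^k$ is interior. Stationarity in $x_3$ gives $y_3^{k+1}=\rho_k\delta$. The third component in (3) then has absolute value $\min\{\rho_k\delta,x_3^k+\frac12\}$, whence $\rho_k\delta\le\varepsilon$.

The real and imaginary parts of $z^d$ are harmonic. Therefore the Laplacian of $L_{\rho_k}$ with respect to $(x_1,x_2)$ does not depend on the multipliers, and equals $-2+2\rho_k|z|^{2d-2}$. It is nonnegative at an interior local minimizer. Thus
$$1\le\rho_k|z|^{2d-2}\le\frac\varepsilon\delta\,(d\varepsilon)^{2-2/d}\le\frac{d^2\varepsilon^{3-2/d}}\delta.\qquad\square$$

Local minimality is essential here, since a solver that accepts saddle points could stop at the origin.

## 4 Conclusions

For convex problems with errors in the multiplier update, the nonmonotone strategy of [3] has a provable advantage and a precise limit. In the model studied here, $\nu$ decreases reduce the exponent of $D/\varepsilon$ in the iteration count from $1$ to $1/(\nu+1)$, as long as $\varepsilon>\delta\sqrt{\nu+1}$. Below that tolerance, no penalty sequence attains this exponent. The optimal schedules start with a large parameter and decrease it geometrically.

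These schedules use $D$ and $\delta$ as inputs, and we prove no upper bound for the particular reduction formula of [3]. We count outer iterations only. The convex lower bounds concern the first-order update (2), so they do not exclude gains from other estimates, such as least-squares multipliers. The exact exponent when $\varepsilon^2/\delta^2$ is an integer not exceeding $\nu+1$ remains open.
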